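# Sharp Thresholds for Sobolev Regularization in Compact Gradient Tracking

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 49Q10, 35R35, 35R25, 49N60.

*Key words and phrases.* shape optimization, ill-posed problem, Tikhonov regularization, free boundary regularity, Rellich identity.

**Abstract.** We consider gradient tracking on a compact subdomain for the Poisson equation with a smooth source in a star-shaped domain of $\mathbb R^n$. The problem is regularized by the squared $H^s$-distance between the function parametrizing the boundary and a smooth reference function. Let $s_0=1/2$ if $n=2$ and $s_0=1$ if $n\ge3$. We prove that minimizers exist and are Hölder continuous if $s>s_0$, and that all of them are $C^\infty$ if $s\ge s_0+1/2$. No smallness or sign condition is needed.

Neither threshold can be lowered. Take a nontrivial, nonnegative, radial source supported away from all admissible boundaries, and a reference function which is not already optimal. For $s_0<s<s_0+1/2$, an arbitrarily $H^s$-small smooth change of the reference function produces a minimizer which is not $C^1$. For $0<s<s_0$, and for $s=1/2$ in every dimension, there is not even a local minimizer. The case $s=1$, $n\ge3$ is left open.

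## Introduction

In many design problems of magnetostatics and fluid mechanics, a boundary has to be shaped so that a field takes prescribed values in a region at some distance from it. The model case is the minimization of
$$J=\frac12\int_B|\nabla u-\nabla u_d|^2\,dx$$
over domains $\Omega\supset\overline B$, where $u$ solves a Dirichlet problem in $\Omega$. Eppler and Harbrecht [10] studied this problem for star-shaped domains. They showed that the shape Hessian at a stationary domain is compact on its energy space $H^{1/2}$, so that the convergence theory of [11] does not apply, and they observed oscillating boundaries in their computations. They asked for an appropriate regularization. With reference to [17], they suggested an $H^s$-penalty, and they named $s=1/2$ as the natural order.

The present paper determines which orders work. A $C^1$ boundary can of course be enforced by Sobolev embedding, which requires $s>(n+1)/2$. The true thresholds are lower, and they are the same in all dimensions $n\ge3$. Put $s_0=1/2$ if $n=2$ and $s_0=1$ if $n\ge3$. The following statements hold for every value of the regularization parameter.

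- If $s\ge s_0+1/2$, minimizers exist and every local minimizer is $C^\infty$, for any smooth source and any target (Theorem 2.3). Thus $H^1$ suffices in the plane and $H^{3/2}$ in every dimension, although the latter space contains unbounded functions when $n\ge4$.
- If $s_0<s<s_0+1/2$, minimizers exist and are Hölder continuous, but they need not be $C^1$. Suppose that the source is nontrivial, nonnegative and supported away from the admissible boundaries. Then singular minimizers occur for smooth reference functions arbitrarily $H^s$-close to any non-optimal one (Theorem 3.3).
- If $0<s<s_0$, or if $s=1/2$, the regularization fails. For a nonnegative source which is nontrivial inside the admissible boundaries, there is no $C^{1,\gamma}$ local minimizer unless the reference function already solves the original problem. If the source is also radial and supported away from these boundaries, the same holds for local minimizers of any regularity (Theorem 4.2).

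In particular, the suggested $H^{1/2}$-penalty does not regularize the problem. The only order which we do not decide is $s=1$ for $n\ge3$.

Existence of optimal shapes is classical under a uniform cone condition [5] and, in the plane, under topological constraints [18]. These results do not give smoothness. Regularity is known for the perimeter plus a Dirichlet energy or a spectral functional [7], and for the volume plus an integral functional whose adjoint state has a sign [3]. Perimeter penalization of an inverse obstacle problem is studied in [4]. In gradient tracking, the normal derivative of the adjoint state changes sign unless it vanishes identically. On part of the boundary the objective therefore rewards thin spikes. The same mechanism destroys minimizers in the model of charged drops [14], for which bending energies have been studied as a remedy [13]. We know of no earlier determination of either threshold.

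Our main tool is a local bound for the shape gradient which holds uniformly over all star-shaped domains, with no Lipschitz constant. It localizes the Rellich identity, whose use for harmonic measure goes back to Jerison and Kenig [16]. Singularities are detected by a blow-up of the shape Hessian. Nonexistence combines a perforation argument in the spirit of Cioranescu and Murat [6] with the degenerate direction found in [10]: passing to a superlevel set of the state leaves $J$ unchanged.

Section 1 sets up the problem. Section 2 proves regularity, Section 3 produces singular minimizers, and Section 4 proves nonexistence. Section 5 draws the consequences for the Ritz–Galerkin method.

We write $X\lesssim Y$ if $X\le CY$, and $X\sim Y$ if also $Y\lesssim X$. Unless stated otherwise, $C$ is independent of the domain, the reference function and the regularization parameter.

## 1. The Regularized Shape Problem

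1.1. **Setting.** Let $n\ge2$. We denote by $\mathbb S$ the unit sphere of $\mathbb R^n$, by $S_\delta(\theta)\subset\mathbb S$ the open cap with center $\theta$ and radius $\delta$, and by $D_t$ the ball $\{|x|<t\}$. We put $\widehat x=x/|x|$. Fix $0<a<b$, the hold-all $D=D_b$, and a nonempty open set $B$ with $\overline B\subset D_a$. Choose $a_0<a_1<a$ with $\overline B\subset D_{a_0}$.

To keep the boundary between the radii $a$ and $b$ without inequality constraints, we fix a smooth bijection $\Psi:\mathbb R\to(a,b)$ with $0<\Psi'\le1$. It may be the identity on any given compact subinterval of $(a,b)$. A measurable function $r$ on $\mathbb S$ defines
$$\varrho=\Psi(r),\qquad\Omega_r=\{t\theta:\theta\in\mathbb S,\ 0\le t<\varrho(\theta)\},$$
$$V_r=\{\zeta\in H^1_0(D):\zeta=0\text{ a.e. outside }\Omega_r\}.$$
For continuous $r$, dilation shows that $V_r=H^1_0(\Omega_r)$.

Let $f\in C^\infty(\overline D)$ and $u_d\in H^1(B)$. The state $u=u_r\in V_r$ and the adjoint state $p=p_r\in V_r$ are defined by
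$$\int_D\nabla u\cdot\nabla\zeta=\int_Df\zeta,\qquad\int_D\nabla p\cdot\nabla\zeta=\int_B\nabla(u-u_d)\cdot\nabla\zeta\qquad(\zeta\in V_r).$$
Both are bounded in $H^1_0(D)$, and $u$ is bounded in $L^\infty$, uniformly in $r$. Dirichlet data $g\in C^\infty(\overline D)$ are covered by replacing $(f,u_d)$ with $(f+\Delta g,u_d-g)$.

Let $\Lambda=(1-\Delta_{\mathbb S})^{1/2}$, and let $\|h\|_s=\|\Lambda^sh\|_{L^2(\mathbb S)}$ be the norm of $H^s=H^s(\mathbb S)$. Given $s>0$, $\alpha>0$ and a reference function $r_0\in C^\infty(\mathbb S)$, we minimize
$$T(r)=J(r)+\frac\alpha2\|r-r_0\|_s^2,\qquad J(r)=\frac12\int_B|\nabla(u_r-u_d)|^2,\tag{1.1}$$
over $H^s$. Local minimizers always refer to the norm of $H^s$. We call $r_0$ *optimal* if it is a global minimizer of $J$. Recall that $s_0=1/2$ for $n=2$ and $s_0=1$ for $n\geq3$, and put
$$\beta_0=1-s_0.$$

1.2. **Existence.**

**Lemma 1.1.** *If $r_k\to r$ uniformly or in $H^1(\mathbb S)$, then $u_{r_k}\to u_r$ and $p_{r_k}\to p_r$ in $H^1_0(D)$.*

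*Proof.* It suffices to verify Mosco convergence of the spaces $V_{r_k}$ to $V_r$, see [15]. Weak limits of elements of $V_{r_k}$ lie in $V_r$, since $r_k\to r$ a.e. along subsequences.

By truncation and dilation, the bounded functions $\zeta$ which vanish for $|x|>\varrho(\widehat x)-\varepsilon$, for some $\varepsilon\in(0,a/2)$, are dense in $V_r$. Under uniform convergence, such a $\zeta$ lies in $V_{r_k}$ for large $k$. Under $H^1$-convergence, it is the $H^1$-limit of the functions $\zeta\min\{1,(\varrho_k(\widehat x)-|x|)^+/\varepsilon\}\in V_{r_k}$. □

For $s>s_0$, the space $H^s$ embeds compactly into $C(\mathbb S)$ if $n=2$ and into $H^1(\mathbb S)$ if $n\ge3$. The direct method therefore gives the following.

**Proposition 1.2.** *If $s>s_0$, then $T$ has a global minimizer.*

1.3. **The Shape Gradient and Two Comparison Functions.** Let $r\in C^{1,\gamma}(\mathbb S)$ with $0<\gamma<1$. Write $\Omega=\Omega_r$ and $\Gamma=\partial\Omega$, with outer normal $\mathbf n$. We identify functions on $\Gamma$ and on $\mathbb S$, so that $(x\cdot\mathbf n)\,d\sigma=\varrho^n\,d\theta$. The shape gradient is [10, 15]
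$$J'(r)[\varphi]=\int_{\mathbb S}\varphi\,\Psi'(r)\,\varrho^{n-1}\,\nabla u\cdot\nabla p\,d\theta.\tag{1.2}$$

Let $v\in H^1_0(\Omega)$ solve $-\Delta v=1$, and let $G$ be the Green function of $\Omega$ with pole at the origin. On $\partial D_{a_1}$ we have $v\sim G\sim1$ by domain monotonicity, and $|p|\lesssim1$ by interior estimates. The maximum principle yields
$$|u|\lesssim v,\qquad|p|\lesssim G\lesssim v\qquad\text{in }\Omega\setminus D_{a_1}.\tag{1.3}$$
The moduli of the gradients on $\Gamma$ satisfy the same inequalities.

**Lemma 1.3.** *For smooth $r$, the functions*
$$w_v=2v-x\cdot\nabla v,\qquad w_G=(2-n)G-x\cdot\nabla G$$
*are positive and harmonic in $\Omega$, and they are $\lesssim1$ in $\overline D_{a_1}$. In particular, $|x|^{-2}v$ and $|x|^{n-2}G$ decrease along rays. For smooth $r$ and $\tilde r$,*
$$\|\nabla(u_r-u_{\tilde r})\|_{L^2(B)}\lesssim\|r-\tilde r\|_\infty.\tag{1.4}$$

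*Proof.* Harmonicity follows from $\Delta(x\cdot\nabla U)=2\Delta U+x\cdot\nabla\Delta U$. The fundamental solution contributes only a constant to $w_G$, namely $0$ for $n\geq3$ and $1/(2\pi)$ for $n=2$. For $U\in\{v,G\}$ we have $w_U=|\nabla U|\,x\cdot\mathbf n>0$ on $\Gamma$, and $w_U\lesssim1$ on $\partial D_{a_1}$ by interior estimates. The maximum principle gives the first assertions.

The local shape derivative $u'$ in direction $\varphi$ is harmonic, with boundary values $-\varphi\Psi'(r)\varrho^{-1}x\cdot\nabla u$. Thus $|u'|\lesssim\|\varphi\|_\infty w_v$ in $\Omega$. Interior estimates and integration along the segment from $r$ to $\tilde r$ give (1.4). □

**Lemma 1.4.** *Let $r$ be measurable, and suppose that*
$$\int_B\nabla(u_r-u_d)\cdot\nabla h=0\quad\text{for all harmonic polynomials }h.\tag{1.5}$$
*Then $J(\tilde r)=J(r)+\frac12\|\nabla(u_{\tilde r}-u_r)\|^2_{L^2(B)}$ for every $\tilde r$. In particular, $r$ minimizes $J$ globally.*

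*Proof.* The function $u_{\tilde r}-u_r$ is harmonic in $D_a$, and hence is an $H^1(B)$-limit of harmonic polynomials. □

## 2. Regularity of the Minimizers

2.1. **A Localized Rellich Estimate.** The constant in the next lemma involves no derivative of $r$.

**Lemma 2.1.** *Let $r$ be smooth and $U\in\{v,G\}$. Let $S_\delta\subset S_{2\delta}$ be concentric caps with $\delta\le\min\{a,1\}/4$, and put*
$$t_0=\inf_{S_{2\delta}}\varrho-\delta,\qquad m=\delta^2+\sup_{\theta\in S_{2\delta}}U(t_0\theta).$$
*Then*
$$\int_{S_\delta}|\nabla U(\varrho(\theta)\theta)|^2\,d\theta\lesssim m^2\delta^{n-3}.$$

*Proof.* Let $w=w_U$ and $Q=\{x\in\Omega:\widehat x\in S_{2\delta},\ |x|>t_0\}$. With $t=|x|$ we have $w=-t^{k+1}\partial_t(t^{-k}U)>0$, where $k=2$ or $k=2-n$. Integration along rays gives
$$\sup_QU\lesssim m,\qquad\int_Qw\lesssim m\delta^{n-1},$$
however long $Q$ is in the radial direction. Moreover, $|\Delta U|\le1\le m\delta^{-2}$ in $Q$.

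Choose a smooth cutoff $0\le\eta\le1$ which vanishes unless $\widehat x\in S_{2\delta}$ and $|x|>t_0$, and which equals one if $\widehat x\in S_\delta$ and $|x|\ge t_0+\delta$. We may assume $|\nabla\eta|^2+|\nabla^2\eta|\lesssim\delta^{-2}$.

The function $\eta^2U^2$ has zero Cauchy data on $\Gamma$, so $\int_\Omega w\,\Delta(\eta^2U^2)=0$. We expand the Laplacian and absorb the mixed term by Young's inequality, using $w>0$. This gives
$$\int_Qw\,\eta^2|\nabla U|^2\lesssim m^2\delta^{-2}\int_Qw\lesssim m^3\delta^{n-3}.$$
Green's formula for $w$ and $\eta^2U$ now yields
$$\begin{aligned}\int_\Gamma\eta^2w|\nabla U|\,d\sigma&=-\int_Qw\,\Delta(\eta^2U)\\&\lesssim\frac m{\delta^2}\int_Qw+\frac1\delta\Big(\int_Qw\Big)^{1/2}\Big(\int_Qw\,\eta^2|\nabla U|^2\Big)^{1/2}\lesssim m^2\delta^{n-3}.\end{aligned}$$
Since $w|\nabla U|\,d\sigma=\varrho^n|\nabla U|^2\,d\theta$ on $\Gamma$, the assertion follows. □

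The points $t_0\theta$ in the lemma have distance $\lesssim\delta$ from $\Gamma$. Suppose that, for some $0\le\beta<1$,
$$v(x)\le M\operatorname{dist}(x,\Gamma)^\beta\quad\text{in }\Omega.\tag{2.1}$$
Then (1.2), (1.3) and Lemma 2.1 imply
$$|J'(r)[\varphi]|\lesssim(1+M)^2\,\delta^{n-3+2\beta}\,\|\varphi\|_\infty\qquad\text{for }\varphi\in C_c^\infty(S_\delta).\tag{2.2}$$

We denote by $\mathcal C^\sigma=B^\sigma_{\infty,\infty}(\mathbb S)$, $\sigma\in\mathbb R$, the Hölder–Zygmund spaces. For positive noninteger $\sigma$ they are the usual Hölder spaces.

**Lemma 2.2.** *For smooth $r$, the estimate (2.1) holds*

(i) *with $\beta=\beta_0$, uniformly in $r$;*

(ii) *with some $\beta>\beta_0$, uniformly on any given bounded subset of $C^{0,1}(\mathbb S)$ if $n=2$, and of $\mathcal C^1$ if $n\ge3$;*

(iii) *with any given $\beta<1$, uniformly in a suitable $C^1$-neighborhood of any given function in $C^1(\mathbb S)$.*

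*Proof.* For $n\ge3$, assertion (i) is the boundedness of $v$. Let $n=2$ and $x_0\in\Gamma$. The outward ray from $x_0$ misses $\Omega$. Take polar coordinates $(t,\vartheta)$ about $x_0$, with $\vartheta\in(0,2\pi)$ measured from this ray. For large $C=C(b)$, the function $Ct^{1/2}\sin(\vartheta/2)-\frac12t^2\sin^2\vartheta$ is nonnegative in $D$, and it has Laplacian $-1$ off the ray. Hence it dominates $v$, which proves (i).

Suppose next that $\Omega$ has exterior circular cones of fixed aperture and height. Let $\kappa$ be the degree of the positive homogeneous harmonic function outside such a cone which vanishes on its surface. The usual barrier argument gives (2.1) for $\beta<\min\{\kappa,1\}$. In the plane $\kappa>1/2$, which proves (ii) for $n=2$. In any dimension $\kappa\to1$ as the cone opens to a half-space, which proves (iii).

Finally, a bound in $\mathcal C^1$ gives $r(\theta+\xi)+r(\theta-\xi)\le2r(\theta)+C|\xi|$ in local charts. Hence $\varrho\le\varrho(\theta)+C\delta$ on a fixed fraction of each cap $S_\delta(\theta)$. The complement of $\Omega$ thus occupies a fixed fraction of every small ball centered on $\Gamma$. Under this measure density condition, the boundary Hölder estimate [12, Section 8.10] gives (2.1) with some $\beta>0$. This proves (ii) for $n\ge3$. □

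2.2. **Hölder Continuity and Smoothness.** We use two standard facts, see [19, Chapter 13, §8]. First, the pseudodifferential operator $\Lambda^{-2s}$ maps $\mathcal C^\sigma$ boundedly to $\mathcal C^{\sigma+2s}$. Second, let $1-n\le\sigma<0$, and let $\nu$ be a signed measure with $|\nu|(S_\delta)\le M\delta^{n-1+\sigma}$ for all small caps. Then $\|\nu\|_{\mathcal C^\sigma}\lesssim M$, as one sees by estimating its Littlewood–Paley blocks.

**Theorem 2.3.** *Let $s>s_0$, $\alpha>0$, $f\in C^\infty(\overline D)$, $u_d\in H^1(B)$ and $r_0\in C^\infty(\mathbb S)$. Then $T$ has a global minimizer, and every local minimizer $r$ satisfies*
$$\|r-r_0\|_{\mathcal C^{2(s-s_0)}}\lesssim1/\alpha.\tag{2.3}$$
*If $s\ge s_0+1/2$, then $r\in C^\infty(\mathbb S)$. For every $s>s_0$, a local minimizer of class $C^1$ is of class $C^\infty$.*

*Proof.* Existence is Proposition 1.2. Put
$$\nu=\Lambda^{2s}(r-r_0),\qquad r_k=r_0+e^{\Delta_{\mathbb S}/k}(r-r_0)\quad(k\geq1).$$
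The $r_k$ are smooth and converge to $r$ in $H^s$.

Suppose that $\beta\geq\beta_0$ and $M$ have the following property: for each smooth $\varphi$, the estimate (2.1) holds for $r_k+\tau\varphi$ whenever $k$ is large and $|\tau|\le\tau_0(\varphi)$. We integrate (2.2) in $\tau$ and let $k\to\infty$, using Lemma 1.1. This gives
$$|J(r+\tau\varphi)-J(r)|\lesssim(1+M)^2|\tau|\,\delta^{n-3+2\beta}\|\varphi\|_\infty,\qquad\varphi\in C_c^\infty(S_\delta).$$
Since $T(r+\tau\varphi)\ge T(r)$ for small $\tau$ of either sign, $\nu$ is a measure with $\alpha|\nu|(S_\delta)\lesssim(1+M)^2\delta^{n-3+2\beta}$. Consequently,
$$\|r-r_0\|_{\mathcal C^{2s-2+2\beta}}\lesssim(1+M)^2/\alpha.\tag{2.4}$$
We apply this conclusion three times.

First, Lemma 2.2 (i) allows $\beta=\beta_0$, which gives (2.3). In particular, $r\in C^1$ if $s>s_0+1/2$.

Second, let $s=s_0+1/2$. For $n\ge3$, the $r_k$ are bounded in $\mathcal C^1$ by (2.3). For $n=2$ we have $s=1$, so $r''$ is a finite measure and the $r_k$ are uniformly Lipschitz. In both cases Lemma 2.2 (ii) allows some $\beta>\beta_0$. The exponent in (2.4) then exceeds one, so again $r\in C^1$.

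Third, let $s>s_0$ and $r\in C^1$. Then $r_k\to r$ in $C^1$, and Lemma 2.2 (iii) allows every $\beta<1$. As $2s>1$, we obtain $r\in C^{1,\gamma}$ for some $\gamma>0$. Now (1.2) applies to $r$ itself, and
$$\alpha\Lambda^{2s}(r-r_0)=-\Psi'(r)\,\varrho^{n-1}\,\nabla u\cdot\nabla p.\tag{2.5}$$
If $r\in\mathcal C^\sigma$ with noninteger $\sigma>1$, Schauder estimates near $\Gamma$ place the right-hand side in $\mathcal C^{\sigma-1}$. Hence $r\in\mathcal C^{\sigma+2s-1}$, and iteration gives $r\in C^\infty$. □

## 3. Singular Minimizers

In this section we assume
$$s_0<s<s_0+\tfrac12,\qquad f\ge0,\quad f\not\equiv0,\quad\operatorname{supp}f\subset D_a.\tag{3.1}$$
We choose $a_0$ so that also $\operatorname{supp}f\subset D_{a_0}$. Then $u\sim G$ in $\Omega\setminus D_{a_1}$ by the maximum principle.

3.1. **The Shape Hessian.** Let $r$ be smooth. We denote by $\mathcal H$ the harmonic extension from $\Gamma$ to $\Omega$ and by $P(x,y)$ its kernel. The kernel $K(x,y)=-\partial P(x,y)/\partial\mathbf n_x$ on $\Gamma\times\Gamma$ is symmetric and positive. The Dirichlet-to-Neumann map $\mathcal N$ satisfies the Douglas formula [9]
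$$\int_\Gamma h_1\,\mathcal Nh_2\,d\sigma=\frac12\iint K(x,y)\big(h_1(x)-h_1(y)\big)\big(h_2(x)-h_2(y)\big)\,d\sigma_xd\sigma_y.\tag{3.2}$$
We abbreviate
$$w=w_G,\qquad W_u=-x\cdot\nabla u,\qquad W_p=-x\cdot\nabla p,\qquad d\mu=w|\nabla G|\,d\sigma=\varrho^n|\nabla G|^2d\theta.$$
On $\Gamma$ we have $W_u\sim w$ and $|W_p|\lesssim w$. Furthermore, $\mu(\Gamma)=w(0)\lesssim1$.

**Lemma 3.1.** *Let $\varphi$ be smooth and $\phi=\varphi\,\Psi'(r)/\Psi(r)$. Then*
$$J''(r)[\varphi,\varphi]=-\iint K(x,y)\big(\phi(x)-\phi(y)\big)^2W_p(x)W_u(y)\,d\sigma_xd\sigma_y+O\Big(\int\varphi^2d\mu\Big).$$
*The implied constant depends on $r$ only through a bound for $\|r\|_\infty$.*

*Proof.* We have $J'(r)[\varphi]=\int_{\mathbb S}\phi\varrho^n\nabla u\cdot\nabla p\,d\theta$, and the boundary moves with velocity $\phi x$. The derivative of $\phi\varrho^n$ is $O(\varphi^2)$ and contributes to the remainder. The other terms are
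$$\int_{\mathbb S}\varrho^n\big\{\phi^2\,x\cdot\nabla(\nabla u\cdot\nabla p)+\phi\,\nabla u'\cdot\nabla p+\phi\,\nabla u\cdot\nabla p'\big\}\,d\theta.$$
Here $u'=\mathcal H[\phi W_u]$ and $p'=\mathcal H[\phi W_p]+q$, where $q\in H_0^1(\Omega)$ solves the adjoint equation with $u'$ in place of $u-u_d$.

The contribution of $q$ equals $\|\nabla u'\|_{L^2(B)}^2$. It belongs to the remainder, because Harnack's inequality gives
$$\|\nabla u'\|_{L^2(B)}\lesssim\mathcal H[|\phi|w](0)=\int|\phi|\,d\mu.$$

Next we use the identity
$$x\cdot\nabla(\nabla u\cdot\nabla p)=-2\nabla u\cdot\nabla p-\nabla W_u\cdot\nabla p-\nabla u\cdot\nabla W_p,$$
together with $\varrho^n\nabla u\,d\theta=-W_u\mathbf n\,d\sigma$ and $\varrho^n\nabla p\,d\theta=-W_p\mathbf n\,d\sigma$. For $W\in\{W_u,W_p\}$, the difference $W-\mathcal H[W]$ is harmonic in $\Omega\setminus\overline D_{a_0}$, vanishes on $\Gamma$, and is bounded on $\partial D_{a_1}$. Hence $|\partial W/\partial\mathbf n-\mathcal NW|\lesssim|\nabla G|$ on $\Gamma$. Up to the remainder, the Hessian is therefore
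$$-\int_\Gamma\big\{2\phi W_p\,\mathcal N(\phi W_u)-\phi^2W_p\,\mathcal NW_u-\phi^2W_u\,\mathcal NW_p\big\}\,d\sigma.$$
Inserting (3.2) and using the symmetry of $K$ gives the assertion. □

3.2. **Blow-up at an Inward Cusp.** We need the boundary Harnack principle for Hölder graphs [2, 8]. It holds for divergence form operators, and hence in polar coordinates. In our setting it reads as follows.

**(BH)** *Let $0<\lambda<1$, $M>0$, $r^\star\in C^{0,\lambda}(\mathbb S)$, and let $\mathcal U_0$ be a small ball around a point $x_\star\in\partial\Omega_{r^\star}$. There are a neighborhood $\mathcal U$ of $x_\star$, a point $A\in\Omega_{r^\star}\cap\mathcal U_0$ and a constant $C$ with the following property. Let $r$ be smooth and uniformly close enough to $r^\star$, with $\|r\|_{C^{0,\lambda}}\le M$. If $h\ge0$ is harmonic in $\Omega_r\cap\mathcal U_0$ and vanishes continuously on $\Gamma\cap\mathcal U_0$, then*
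$$C^{-1}h(A)\,G\le h\le C\,h(A)\,G\quad\text{in }\Omega_r\cap\mathcal U.$$

The next lemma says that smooth minimizers cannot approach an inward cusp at which the adjoint state is positive.

**Lemma 3.2.** *Assume (3.1), and fix $\alpha$, $u_d$ and $0<\lambda<1$. There is no sequence of smooth local minimizers $r_k$, each for its own reference function, with the following three properties.*

(i) *The $r_k$ are bounded in $C^{0,\lambda}$ and converge uniformly to some $r_\infty$.*

(ii) *For some $\theta_\star$ and $c>0$, we have $r_\infty(\theta)-r_\infty(\theta_\star)\ge c|\theta-\theta_\star|^\lambda$ near $\theta_\star$.*

(iii) *For some $c>0$ and some neighborhood $\mathcal U$ of $x_\star=\Psi(r_\infty(\theta_\star))\theta_\star$, we have $p_k\ge cG_k$ in $\Omega_k\cap\mathcal U$ for all $k$.*

*Proof.* Suppose that such a sequence exists. Constants in this proof are only required to be independent of $k$, and we pass to subsequences freely. By (3.1) we can fix $\beta$ with
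$$\beta_0<\beta<\tfrac32-s<1.$$

*Step 1: Choice of the scale.* By (ii), near $x_\star$ the complement of $\Omega_\infty$ lies in an arbitrarily thin circular cone with vertex $x_\star$. The degree $\kappa$ from the proof of Lemma 2.2 tends to $\beta_0$ as the cone shrinks to a ray. Comparison with the corresponding homogeneous harmonic function gives
$$\delta^{-\beta}G_\infty((1-\delta)x_\star)\to\infty\quad\text{as }\delta\to0.\tag{3.3}$$

Let $\theta_k$ minimize $r_k$ on a fixed small closed cap around $\theta_\star$, and put $x_k=\varrho_k(\theta_k)\theta_k$. Then $x_k\to x_\star$. Since $r_k$ is smooth, the function $\delta^{-\beta}G_k((1-\delta)x_k)$ tends to zero as $\delta\to0$. It thus attains its maximum over $(0,1/2]$ at some $\delta_k$. We have $G_k\to G_\infty$ locally uniformly in $\Omega_\infty\setminus\{0\}$. Hence (3.3) shows that $\delta_k\to0$ and that the maximum tends to infinity. For large $k$, therefore,
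$$m_k:=G_k(A_k)\ge\delta_k^\beta,\qquad\text{where }A_k=(1-\delta_k)x_k.$$

Choose coordinates with $\theta_k=e_n$, and write $x=|x_k|(e_n+\delta_kz)$ with $z=(z',z_n)$. Define
$$g_k(z)=\frac{G_k(x)}{m_k},\qquad\omega_k(z)=\frac{\delta_kw_k(x)}{m_k}=(2-n)\delta_kg_k-(e_n+\delta_kz)\cdot\nabla g_k,$$
both extended by zero outside the domain.

By the choice of $\theta_k$, the rescaled domains eventually contain each compact subset of $\{z_n<0\}$. Harnack's inequality bounds $g_k$ on these subsets. Monotonicity along rays then bounds $g_k$ on every compact subset of $\mathbb R^n$. On such sets $g_k$ is subharmonic for large $k$. Thus $g_k$ converges in $L^1_{\rm loc}(\mathbb R^n)$, and smoothly in $\{z_n<0\}$, to a locally bounded subharmonic function $g\ge0$. It satisfies
$$g(-e_n)=1,\qquad g(-te_n)\le t^\beta\quad(t>0).\tag{3.4}$$
Furthermore, $\omega_k\to-\partial_ng$ in distributions, where $\partial_n=\partial/\partial z_n$. By (3.4), $\omega_k(-e_n)\to\beta$. In particular,
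$$w_k(A_k)\sim m_k/\delta_k.\tag{3.5}$$

*Step 2: The second order condition forces concentration.* Put $\xi_k(x)=x'/(\delta_kx_n)$ for $x_n>0$, and $\xi_k(x)=\infty$ otherwise. This quantity depends only on $\widehat x$, and it equals $z'/(1+\delta_kz_n)$. For $\zeta\in C_c^\infty(\mathbb R^{n-1})$ let $\varphi_k=\zeta\circ\xi_k$, and define $\phi_k$ as in Lemma 3.1. Scaling and Lemma 2.1 give
$$\|\varphi_k\|_s^2\lesssim\delta_k^{n-1-2s},\qquad\int\varphi_k^2\,d\mu_k\lesssim m_k^2\delta_k^{n-3}.$$

We omit the index $k$ on $K$, $P$, $w$ and $\Gamma$. By (iii), $W_p\gtrsim w$ on $\Gamma\cap\mathcal U$. By (i), the support of $\phi_k$ on $\Gamma$ shrinks to $x_\star$. We apply (BH) to $\mathcal H[w1_{\Gamma\setminus\mathcal U}]\le w$ and take the normal derivative. For $y$ in the support of $\phi_k$, this gives
$$\int_{\Gamma\setminus\mathcal U}K(x,y)w(x)\,d\sigma_x\lesssim|\nabla G_k(y)|.$$
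So the region $x\notin\mathcal U$ contributes $O(\int\varphi_k^2d\mu_k)$ to the double integral of Lemma 3.1, and also to the one below. The necessary condition $J''(r_k)[\varphi_k,\varphi_k]+\alpha\|\varphi_k\|_s^2\ge0$ now implies
$$\iint K(x,y)\big(\phi_k(x)-\phi_k(y)\big)^2w(x)w(y)\,d\sigma_xd\sigma_y\lesssim\delta_k^{n-1-2s}+m_k^2\delta_k^{n-3}.\tag{3.6}$$

Consider the sphere of radius $\delta_k|x_k|/2$ around $A_k$. On it, $P(\cdot,y)\gtrsim P(A_k,y)$ by Harnack's inequality, and the Green function with pole $A_k$ is $\lesssim\delta_k^{2-n}$. For $n=2$, the latter bound follows by comparison with the plane slit along the outward ray from $x_k$. We apply the maximum principle outside this sphere and take normal derivatives, obtaining
$$K(x,y)\gtrsim\delta_k^{n-2}P(A_k,x)P(A_k,y).$$
Since $w$ is harmonic, $d\pi_k=w\,P(A_k,\cdot)\,d\sigma/w(A_k)$ is a probability measure. From (3.5) and (3.6) we get
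$$\iint\big(\phi_k(x)-\phi_k(y)\big)^2\,d\pi_k\,d\pi_k\lesssim\delta_k^{3-2s-2\beta}+\delta_k\to0.$$

By (i), $\phi_k-c_\star\varphi_k\to0$ uniformly for a constant $c_\star>0$. The images of $\pi_k$ under $\xi_k$ converge weakly to a probability measure on the compact space $\mathbb R^{n-1}\cup\{\infty\}$. Every test function $\zeta$ has zero variance under this limit. The limit is therefore a Dirac mass at some point $\xi_\star$. Let $L$ be the line $\{z'=\xi_\star\}$, with $L=\emptyset$ if $\xi_\star=\infty$.

*Step 3: The limit $g$ is harmonic outside $L$.* Take $0\le\zeta\le1$ with $\zeta(\xi_\star)=0$. Let $h_k(z)=\delta_k\mathcal H[\varphi_kw](x)/m_k$, extended by zero. Then $0\le h_k\le\omega_k$ and
$$h_k(-e_n)=\omega_k(-e_n)\int\varphi_k\,d\pi_k\to0.$$
Hence $h_k\to0$ locally uniformly in $\{z_n<0\}$. We claim that $h_k\to0$ in $L^1_{\rm loc}(\mathbb R^n)$.

Given $R>0$, let $\ell(z)=(R-z_n-\varepsilon|z'|^2)^+$. On the bounded set $\{\ell>0,\ z_n\ge-2\}$ we write $\nabla\ell=-(e_n+\delta_kz)+E$, where $|E|\le2\sqrt{\varepsilon(R+2)}+\delta_k|z|$. Monotonicity along rays gives $\nabla g_k\cdot\nabla\ell\ge-|E||\nabla g_k|$. In the part of this set inside the rescaled domain, it follows that
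$$\begin{aligned}\Delta(g_k^2\ell^3)&=2|\nabla g_k|^2\ell^3+12g_k\ell^2\,\nabla g_k\cdot\nabla\ell+g_k^2\big(6\ell|\nabla\ell|^2+3\ell^2\Delta\ell\big)\\&\ge g_k^2\ell\,\big(6-18|E|^2-6\varepsilon(n-1)(R+2)\big)\ge g_k^2\ell,\end{aligned}$$
provided that $\varepsilon$ is small and $k$ is large.

Let $\chi(z_n)$ be smooth, with $\chi=0$ for $z_n\le-2$ and $\chi=1$ for $z_n\ge-1$. Green's formula in the rescaled domain gives $\int h_k\,\Delta(\chi g_k^2\ell^3)=0$. The contribution of the layer $-2\le z_n\le-1$ tends to zero, and so
$$\int_{\{z_n>-1\}}h_kg_k^2\ell\to0.$$
Since $R$ is arbitrary and $\varepsilon$ may be decreased, $\int_{Z\cap\{g_k\ge\tau\}}h_k\to0$ for every bounded set $Z$ and every $\tau>0$. On the other hand, $h_k\le-(e_n+\delta_kz)\cdot\nabla g_k$. Integration along rays thus gives $\int_{Z\cap\{g_k<\tau\}}h_k\le C(Z)\tau$. The claim follows.

Let $O$ be the interior of $\{\zeta=1\}$. In the cone $\{\xi_k\in O\}$, the nonnegative harmonic function $\omega_k-h_k$ vanishes on the boundary of the domain. Its extension by zero is therefore subharmonic in this cone. In the limit we obtain $\partial_n\Delta g\le0$ in $O\times\mathbb R$. Thus the nonnegative measure $\Delta g$ is nonincreasing in $z_n$ there. As it vanishes for $z_n<0$, it vanishes in all of $O\times\mathbb R$. Varying $\zeta$ shows that $g$ is harmonic outside $L$.

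*Step 4: Conclusion.* If $n\ge3$, a line is removable for locally bounded harmonic functions. Hence $g$ is nonnegative and harmonic in $\mathbb R^n$, and so it is constant. This contradicts (3.4).

If $n=2$, then $g$ is positive and harmonic outside $L\cap\{z_2\ge0\}$. By (3.4), this set must contain the origin. The square root maps its complement to a half-plane, where Harnack's inequality gives $g(-te_2)\ge t^{1/2}$ for $t\le1$. Since $\beta>1/2$, this again contradicts (3.4). □

3.3. **Singularities under Small Perturbations.**

**Theorem 3.3.** *Assume (3.1). Let $\alpha>0$ and $u_d\in H^1(B)$, and let $r_0\in C^\infty(\mathbb S)$ be not optimal. Then every $H^s$-neighborhood of $r_0$ contains a smooth reference function for which (1.1) has a global minimizer that does not belong to $C^1(\mathbb S)$.*

*Proof.* Suppose the contrary. By Theorem 2.3, all global minimizers are then smooth for all smooth reference functions near $r_0$.

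Fix $\lambda$ with $s-s_0<\lambda<2(s-s_0)$, and a dense sequence of distinct points $\theta_i\in\mathbb S$. For $0\le\varepsilon\le1$ put
$$r_0^{j,\varepsilon}(\theta)=r_0(\theta)+\tau_j\sum_{i\le j}\big(|\theta-\theta_i|^2+\varepsilon^2\big)^{\lambda/2}.$$
Since $s<\lambda+(n-1)/2$, the summands are bounded in $H^s\cap C^{0,\lambda}$, uniformly in $\varepsilon$. We choose $\tau_j>0$ so small that $r_0^{j,\varepsilon}-r_0$ has norm at most $1/j$ in both spaces.

For large $j$ and $\varepsilon>0$, let $r^{j,\varepsilon}$ be a global minimizer for the reference function $r_0^{j,\varepsilon}$. These minimizers are smooth. They are bounded in $H^s$ by minimality and in $C^{0,\lambda}$ by (2.3). Along subsequences we obtain uniform limits
$$r^j=\lim_{\varepsilon\to0}r^{j,\varepsilon},\qquad r^\star=\lim_{j\to\infty}r^j.$$
By (2.3), $r^j-r_0^{j,0}$ is Hölder continuous with exponent $2(s-s_0)>\lambda$. Hence $r^j$ satisfies condition (ii) of Lemma 3.2 at each of $\theta_1,\dots,\theta_j$. By Lemma 1.1 and weak lower semicontinuity, $r^\star$ is a global minimizer for $r_0$. It is therefore smooth.

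For harmonic polynomials $h$, the adjoint equation at $r^\star$ gives
$$\int_{\Gamma^\star}h\,\frac{\partial p^\star}{\partial\mathbf n}\,d\sigma=-\int_B\nabla(u^\star-u_d)\cdot\nabla h.$$
If $\partial p^\star/\partial\mathbf n$ vanished identically, then $r^\star=r_0$ by (2.5), and $r_0$ would be optimal by Lemma 1.4. So it does not vanish identically. Its mean is zero, as the choice $h=1$ shows. Consequently it is negative at $x_\star=\Psi(r^\star(\theta_i))\theta_i$ for some $i$. It follows that $p^\star>0$ in $\Omega^\star\cap\overline{\mathcal U_0}$ for a small ball $\mathcal U_0$ around $x_\star$.

Let $r$ be smooth and bounded in $C^{0,\lambda}$, and let $\eta=\|r-r^\star\|_\infty$ tend to zero. Then $p_r\to p^\star$ uniformly on $\overline{\mathcal U_0}$, both being extended by zero. Indeed, Lemma 1.1 gives this convergence away from $\Gamma^\star$, and $|p_r|\lesssim G_r\le G_{r^\star+\eta}$ is small near $\Gamma^\star$.

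In $\Omega_r\cap\mathcal U_0$ write $p_r=q_+-q_-$, where $q_\pm\geq0$ is harmonic with boundary values $p_r^\pm$. At the point $A$ of (BH) we have $q_-(A)\to0$ and $q_+(A)\to p^\star(A)>0$. Thus (BH) gives $p_r\ge cG_r$ in $\Omega_r\cap\mathcal U$ for all small $\eta$, with a fixed neighborhood $\mathcal U$ of $x_\star$.

For a fixed large $j$, the sequence $r^{j,\varepsilon}\to r^j$ therefore has all three properties in Lemma 3.2. This is a contradiction. □

## 4. Nonexistence of Minimizers

In this section we assume
$$0<s\le\tfrac12\ \text{ if }n=2,\qquad0<s<1\ \text{ if }n\ge3.\tag{4.1}$$

4.1. **Needles Which the Penalty Does Not See.**

**Lemma 4.1.** *Assume (4.1), and let $r,\tilde r\in H^s$ with $\tilde r\le r$. Then there is a sequence $r_k\to r$ in $H^s$ such that $u_{r_k}\to u_{\tilde r}$ in $H^1_0(D)$. If $r$ and $\tilde r$ belong to a space $C^{l,\gamma}$, so do the $r_k$.*

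*Proof.* Let $d=n-1$. Take a maximal $\ell$-separated subset of $\mathbb S$, and let $E$ be the union of the caps of radius $\varepsilon\ll\ell$ around its points. Integration in polar coordinates about these points gives, for $h\in H^1(\mathbb S)$,
$$\int_{\mathbb S}h^2\lesssim\frac1{|E|}\int_Eh^2+\eta\int_{\mathbb S}|\nabla h|^2,\qquad\eta=\ell^d\int_{\varepsilon/2}^\ell t^{1-d}\,dt.\tag{4.2}$$

We can choose $\ell$, $\varepsilon$ and a smooth function $0\le\chi\le1$ with $\chi=1$ on $E$ so that both $\eta$ and $\|\chi\|_s$ are arbitrarily small. For $d=1$ this holds because $\eta\le\ell^2$ and finite sets have zero $H^{1/2}$-capacity. For $d\ge2$, fix $\sigma\in(s,1)$, put $\ell^d=\varepsilon^{d-2\sigma}$, and use cutoffs of width $\varepsilon$. Then $\eta\lesssim\varepsilon^{2-2\sigma}|\log\varepsilon|$, while interpolation gives
$$\|\chi\|_s^2\lesssim\ell^{-d}\varepsilon^{d-2s}=\varepsilon^{2\sigma-2s}.$$

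Choose $\zeta_k\in C_c^\infty(D\setminus\overline D_a)$ with $0\le\zeta_k\le1$ and $\zeta_k\to1_{D\setminus\Omega_{\tilde r}}$ in $L^2$. Then choose $E_k,\chi_k,\eta_k$ as above, with $\|\chi_k\|_s\to0$ and $\eta_k(1+\|\nabla\zeta_k\|_\infty^2)\to0$. By averaging over rotations, we can rotate $E_k$ and $\chi_k$ so that
$$\frac1{|E_k|}\int_{\{x\in\Omega_{\tilde r}:\,\widehat x\in E_k\}}\zeta_k^2\le\frac1{|\mathbb S|}\int_{\Omega_{\tilde r}}\zeta_k^2\to0.\tag{4.3}$$

Suppose first that $r-\tilde r$ is bounded, and put $r_k=r-\chi_k(r-\tilde r)$. Dominated convergence in the Gagliardo seminorm shows that $r_k\to r$ in $H^s$. The states $u_{r_k}$ are bounded in $H^1_0\cap L^\infty$, and they vanish where $\widehat x\in E_k$ and $x\notin\Omega_{\tilde r}$. We apply (4.2) to $\zeta_ku_{r_k}$ on each sphere $|x|=t$ and integrate in $t$. By (4.3), $\zeta_ku_{r_k}\to0$ in $L^2$.

Every weak limit of the states thus lies in $V_{\tilde r}$. Since $V_{\tilde r}\subset V_{r_k}$, it equals $u_{\tilde r}$. The identity $\int|\nabla u_{r_k}|^2=\int fu_{r_k}$ gives strong convergence.

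In general, we apply this argument to $\min\{r,\tilde r+j\}$, which tends to $r$ in $H^s$ as $j\to\infty$, and take a diagonal sequence. □

4.2. **Comparison with Level Sets.**

**Theorem 4.2.** *Assume (4.1), and let $f\ge0$ with $f\not\equiv0$ in $D_a$. Let $\alpha>0$ and $u_d\in H^1(B)$, and let $r_0\in C^\infty(\mathbb S)$ be not optimal.*

(i) *For integers $l\ge1$ and $0<\gamma<1$, the restriction of $T$ to $C^{l,\gamma}(\mathbb S)$ has no local minimizer with respect to the $H^s$-norm.*

(ii) *If, in addition, $f$ is radial and supported in $D_a$, then $T$ has no local minimizer in $H^s$.*

*Proof.* Suppose that $r$ is a local minimizer. Lemma 4.1 implies
$$J(r)\le J(\tilde r)\quad\text{for all smooth }\tilde r\le r.\tag{4.4}$$

(i) We have $u>0$ in $\Omega_r$. By Hopf's lemma, which holds in $C^{1,\gamma}$ domains, $x\cdot\nabla u<0$ near $\Gamma$. Let $h$ be a harmonic polynomial, and fix a small $c>0$. For small $|\tau|$, the set $\{x\in\Omega_r:u+\tau h>c\}$ is a domain $\Omega_{\tilde r}$ with smooth $\tilde r<r$. Its state is $u+\tau h-c$, and the constant $c$ does not affect $J$.

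Since $\tau$ may have either sign, (4.4) gives (1.5). By Lemma 1.4, $r$ minimizes $J$ globally, so $J'(r)=0$. Stationarity of $T$ then forces $r=r_0$. Hence $r_0$ is optimal, a contradiction.

(ii) *Step 1: Approximation from inside.* Let $\varphi\ge0$ be smooth and let $\tau>0$ be small. Lemma 4.1, applied to the pair $r\le r+\tau\varphi$, shows that $\|r+\tau\varphi-r_0\|_s\ge\|r-r_0\|_s$. Hence $\nu=\Lambda^{2s}(r-r_0)$ is a nonnegative measure. With the constant $c_s>0$ of the subordination formula,
$$r=r_0+c_s\int_0^\infty t^{s-1}e^{-t}e^{t\Delta_{\mathbb S}}\nu\,dt.$$
We take this as the pointwise definition of $r$, with $\Psi(\infty)=b$. For $j\ge1$, let $r_j$ be the same expression with the integral restricted to $t>1/j$. The $r_j$ are smooth, satisfy $r_0\le r_j\uparrow r$, and converge to $r$ in $H^s$. In particular, $\Omega_r=\bigcup_j\Omega_{r_j}$ is open.

The kernel of $\Lambda^{-2s}$ is continuous off the diagonal. It is comparable to $|\theta-\theta'|^{2s-n+1}$, or to $1+\big|\log|\theta-\theta'|\big|$ if $2s=n-1$. Its averages over caps centered at $\theta$ are thus bounded by a multiple of its value at $\theta$. By dominated convergence, every $\theta$ with $r(\theta)<\infty$ is a Lebesgue point of $r$.

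It follows that, for $\lambda>1$, the set $\{\lambda|x|\ge\varrho(\widehat x)\}$ has density one at every point outside $\Omega_r$. For $\zeta\in V_r$, the dilate $\zeta(\lambda\,\cdot)$ therefore vanishes quasi-everywhere outside $\Omega_r$, and so it lies in $H^1_0(\Omega_r)$ [1, Theorems 6.2.1 and 9.1.3]. Thus $V_r=H^1_0(\Omega_r)$, and $u_j:=u_{r_j}\to u_r$ in $H^1_0(D)$.

*Step 2: Level sets.* Since $f$ is radial, $u_j=(\int f)\,G_j$ outside $D_{a_1}$, where we choose $a_0$ with $\operatorname{supp}f\subset D_{a_0}$. We claim that
$$-x\cdot\nabla u_j\ge\kappa u_j\quad\text{in }\Omega_{r_j}\setminus D_{a_1},\tag{4.5}$$
with $\kappa>0$ independent of $j$. For $n\ge3$ this follows from $w_G>0$. For $n=2$ we have $w_G(0)=1/(2\pi)$. Harnack's inequality gives $w_G\gtrsim1\gtrsim G$ on $\partial D_{a_1}$, and the maximum principle gives (4.5).

Choose $c>0$ with $u_j\ge u_{r_0}\ge2c$ on $\overline D_a$. Given a harmonic polynomial $h$, let $\tau$ be so small that $|\tau h|<c/2$ and $|\tau\,x\cdot\nabla h|<\kappa c/2$ on $\overline D$. By (4.5), the radial derivative of $u_j+\tau h$ is negative wherever this function equals $c$. Hence $\{u_j+\tau h>c\}$ is a domain $\Omega_{\tilde r}$ with smooth $\tilde r<r_j$. Now (4.4) gives
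$$J(r)\le\tfrac12\|\nabla(u_j+\tau h-u_d)\|_{L^2(B)}^2.$$
The range of $\tau$ does not depend on $j$. Letting $j\to\infty$, we obtain (1.5).

*Step 3: Conclusion.* By Lemma 1.4 and (1.4),
$$\limsup_{j\to\infty}J(r_j-\tau)\le J(r)+C\tau^2.$$
For small $\tau>0$ and large $j$ we have $T(r)\le T(r_j-\tau)$. In the limit this gives $\alpha\tau\,\nu(\mathbb S)\le C(1+\alpha)\tau^2$. Hence $\nu=0$ and $r=r_0$. By Lemma 1.4, $r_0$ is optimal, a contradiction. □

**Example 4.3.** Consider the data $n=2$, $f=10$, $u_d=1-x_1^2-4x_2^2$ of the experiment in [10], without the volume constraint used there, and let $r_0$ be constant. On $B$, the difference $u_{r_0}-u_d$ equals $-\frac32(x_1^2-x_2^2)$ up to a constant, so (1.5) fails. The level set argument in the proof of (i) shows that $r_0$ is not optimal. Thus the $H^{1/2}$-regularized problem has no $C^{1,\gamma}$ solution for any $\alpha>0$. The $H^1$-regularized problem has solutions for every $\alpha>0$, and all of them are smooth.

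## 5. Ritz–Galerkin Approximation of the Regularized Problem

Let $X_N$ be the space spanned by the spherical harmonics of degree at most $N$, and let $r_N$ be a global minimizer of $T$ on $X_N$.

**Corollary 5.1.** (i) *Let $s\ge s_0+1/2$. Then $T(r_N)-\min T=O(N^{-k})$ for every $k$. Each subsequence of $(r_N)$ has a further subsequence which converges in $H^s$ to a smooth global minimizer.*

(ii) *Under the assumptions of Theorem 4.2 (i), in particular for $s=1/2$, we have $\|r_N\|_{C^{1,\gamma}}\to\infty$ for every $\gamma\in(0,1)$.*

*Proof.* (i) By Theorem 2.3 there is a smooth global minimizer. Its projections onto $X_N$ converge faster than any power of $N$, both in $H^s$ and uniformly. Together with (1.4), this gives the rate. Thus $(r_N)$ is a minimizing sequence. Along a weakly convergent subsequence, $J$ converges by Lemma 1.1. The limit is therefore a global minimizer, and $\|r_N-r_0\|_s$ converges to its distance from $r_0$. Hence the convergence is strong.

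(ii) A subsequence bounded in $C^{1,\gamma}$ would have a $C^1$-limit point $r\in C^{1,\gamma}$. The functional $T$ is continuous on $C^1$, and $\bigcup_NX_N$ is dense there. So $r$ would minimize $T$ on $C^{1,\gamma}$, contrary to Theorem 4.2 (i). □

**Remark 5.2.** For $s=1$ and $n\ge3$, the cost of a thin needle and its effect on the state have the same order. Neither Proposition 1.2 nor Lemma 4.1 applies, and we do not know whether minimizers always exist in this case.
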